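\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\st}{s.t.}

\title{A Short Proof of the Refined Shapley-Folkman Lemma\\ and Its Duality Gap Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi and Tang refined the Shapley-Folkman lemma for $k$-extreme points, and used the refinement to bound the duality gap of a separable problem by the $k$th nonconvexities of its terms. We give short proofs of both results, with the original hypotheses and constants. The refined lemma is read off from a representation with the fewest points. The duality gap bound follows from the same observation and one separating hyperplane. No polyhedral theory, perturbation function or biconjugate is needed. The argument also covers nonlinear constraints.
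\end{abstract}

\section{Introduction}

The Shapley-Folkman lemma (Theorem~\ref{thm:sf}), first published in Starr's study of nonconvex markets \cite{Starr1969}, limits the number of summands that have to be convexified in order to reach a given point in the convex hull of a sum.

\begin{theorem}\label{thm:sf}
If $S_1,\dots,S_n\subseteq\RR^m$, then every point of $\conv\sum_{i=1}^nS_i$ is a sum of points $z^i\in\conv S_i$, with $z^i\notin S_i$ for at most $m$ indices $i$.
\end{theorem}

\begin{remark}
Superscripts label vectors, inequalities between vectors are componentwise, and $\one$ is the all-ones vector.
\end{remark}

A principal use of the lemma in optimization concerns the separable problem
\begin{equation}\label{eq:primal}
\begin{split}
\min\quad & f(x)=\sum_{i=1}^nf_i(x^i)\\
\st\quad & g(x)=\sum_{i=1}^nA_ix^i\le b,
\end{split}
\end{equation}
where $x=(x^1,\dots,x^n)$, $A_i\in\RR^{m\times n_i}$ and $b\in\RR^m$. Each $f_i:\RR^{n_i}\to\RR\cup\{+\infty\}$ is assumed to be lower semi-continuous, with $\dom f_i=\{w\mid f_i(w)<+\infty\}$ nonempty and bounded. Thus $f$ has compact sublevel sets and is bounded below. Let $p$ be the optimal value of \eqref{eq:primal}, and let
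\begin{equation}\label{eq:dual}
d=\sup_{y\ge0}\ \inf_{x\in\dom f}\ \bigl\{f(x)+y^T(g(x)-b)\bigr\}
\end{equation}
be that of its Lagrange dual. In terms of conjugate functions, the infimum in \eqref{eq:dual} is $-\sum_if_i^*(-A_i^Ty)-b^Ty$.

The duality gap $p-d$ is controlled by how badly the $f_i$ violate Jensen's inequality. Following \cite{BT2016}, the \emph{$k$th nonconvexity} of $f_i$ is
\begin{equation}\label{eq:rho}
\rho^k(f_i)=\sup\left\{f_i\Bigl(\sum_{j=1}^k\alpha_jw^j\Bigr)-\sum_{j=1}^k\alpha_jf_i(w^j)\ \middle|\ w^j\in\dom f_i,\ \alpha_j\ge0,\ \sum_{j=1}^k\alpha_j=1\right\}\in[0,+\infty].
\end{equation}
Put $\rho(f_i)=\sup_k\rho^k(f_i)$. Aubin and Ekeland \cite{AE1976} bounded the gap by $(m+1)\max_i\rho(f_i)$, and Udell and Boyd \cite{UB2016} lowered this to the sum of the $\min\{m,n\}$ largest $\rho(f_i)$. The main result of Bi and Tang\footnote{Statement numbers and comments on their proofs refer to the preprint \cite{BT2016}. The journal version is \cite{BT2020}.} \cite{BT2016} contains both bounds:
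\begin{equation}\label{eq:bound}
p-d\le B,\qquad\text{where}\quad B=\max\left\{\sum_{i=1}^n\rho^{k_i}(f_i)\ \middle|\ k_i\in\{1,2,\dots\},\ \sum_{i=1}^nk_i\le m+n\right\}.
\end{equation}

Their proof has four stages. They show that $k$-extreme points of polyhedra are $k$-exposed. They use the exposing vector as the objective of a linear program, whose optimal vertex yields a refinement of Theorem~\ref{thm:sf}. They apply the refinement at a boundary point of a polytope to save one dimension. Finally, they pass to the perturbation function $v$ of \eqref{eq:primal}, prove it lower semi-continuous, and invoke $d=v^{**}(0)$ and $\epi v^{**}=\cl\conv\epi v$.

Shorter arguments are known for weaker statements. Zhou \cite{Zhou1993} deduced Theorem~\ref{thm:sf} from the conic Carath\'eodory theorem, and Anderson's notes \cite{Anderson2005} prove it by taking a representation with the fewest points. The conic approach is applied to duality gaps in \cite{KCA2017,DA2024}, on top of a strong duality theorem for the convexified problem. There the objective occupies a dimension of its own, and the version of \eqref{eq:bound} recorded in \cite[Section~4]{KCA2017} has $m+n+1$ in place of $m+n$. Dey and Xu \cite{DX2026} recently gave a short proof of a refinement of Theorem~\ref{thm:sf} in terms of faces, for sets whose convex hulls are closed and contain no line.

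In this paper, we obtain both theorems of Bi and Tang in full from the fewest-points argument. That argument and the separation argument that follows it are classical. Our contribution is to show that they suffice: the only result of convex analysis we quote is that two disjoint convex sets can be separated. Section~\ref{sec:refined} proves one elementary lemma and deduces the refined Shapley-Folkman lemma. Section~\ref{sec:gap} proves \eqref{eq:bound} directly from the same elementary lemma. Section~\ref{sec:nonlinear} treats nonlinear constraints.

\section{Refined Shapley-Folkman Lemma}\label{sec:refined}

The refinement is phrased with two notions, taken here as in \cite{BT2016}.

\begin{definition}
The \emph{$k$th convex hull} $\conv_kS$ consists of the convex combinations of at most $k$ points of $S$. A point $z$ of a convex set $C$ is \emph{$k$-extreme} if every linearly independent family of vectors $u$ satisfying $z\pm u\in C$ has at most $k$ members.
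\end{definition}

\begin{theorem}[{\cite[Theorem~2]{BT2016}}]\label{thm:refined}
Suppose that $S_1,\dots,S_n\subseteq\RR^m$ and that $z$ is $k$-extreme in $\conv\sum_{i=1}^nS_i$. Then $z\in\sum_{i=1}^n\conv_{k_i}S_i$ for some integers $1\le k_i\le k+1$ with $\sum_{i=1}^nk_i\le k+n$.
\end{theorem}

Every point is $m$-extreme, so this contains Theorem~\ref{thm:sf}.

We set up the proof so that it can also keep track of a cost. Take arbitrary sets $X_1,\dots,X_n$ and arbitrary maps $f_i:X_i\to\RR$ and $g_i:X_i\to\RR^m$. A \emph{mixture} $\mu$ consists, for each $i$, of finitely many points $x^{i1},\dots,x^{ik_i}\in X_i$ with positive weights $\alpha_{i1},\dots,\alpha_{ik_i}$ that sum to $1$. Write
\[
f(\mu)=\sum_{i,j}\alpha_{ij}f_i(x^{ij}),\qquad g(\mu)=\sum_{i,j}\alpha_{ij}g_i(x^{ij}).
\]

\begin{lemma}\label{lem:fewest}
For every mixture $\nu$, there is a mixture $\mu$ with $g(\mu)=g(\nu)$ and $f(\mu)\le f(\nu)$ for which the $\sum_i(k_i-1)$ vectors
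\[
g_i(x^{ij})-g_i(x^{i1}),\qquad 1\le i\le n,\quad 2\le j\le k_i,
\]
are linearly independent. In particular, $\sum_ik_i\le m+n$.
\end{lemma}

\begin{proof}
Among the mixtures with $g(\mu)=g(\nu)$ and $f(\mu)\le f(\nu)$, choose one that minimizes $\sum_ik_i$. Suppose the listed vectors satisfy a nontrivial linear relation with coefficients $\theta_{ij}$, $j\ge2$. Setting $\theta_{i1}=-\sum_{j\ge2}\theta_{ij}$, we get
\[
\sum_{i,j}\theta_{ij}g_i(x^{ij})=0,\qquad\sum_j\theta_{ij}=0\quad\text{for each }i.
\]
Replacing $\theta$ by $-\theta$ if necessary, we may assume $\sum_{i,j}\theta_{ij}f_i(x^{ij})\le0$. Some $\theta_{ij}$ is negative, so there is a largest $t>0$ for which all the weights $\alpha_{ij}+t\theta_{ij}$ are nonnegative. These weights still sum to $1$ for each $i$, they give the same value of $g$ and no larger value of $f$, and at least one of them is zero. Deleting the points of weight zero contradicts minimality.
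\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
Let $C=\conv\sum_iS_i=\sum_i\conv S_i$.\footnote{For this standard identity, note that the right side is convex and contains $\sum_iS_i$. Conversely, $\sum_{i,j}\alpha_{ij}x^{ij}$ is the convex combination of the points $x^{1j_1}+\dots+x^{nj_n}$ with weights $\alpha_{1j_1}\cdots\alpha_{nj_n}$.} Lemma~\ref{lem:fewest}, with $X_i=S_i$, $f_i=0$ and $g_i$ the identity, gives a mixture with $z=\sum_{i,j}\alpha_{ij}x^{ij}$ whose differences $x^{ij}-x^{i1}$, $j\ge2$, are linearly independent. Let $\epsilon>0$ be its smallest weight. Moving weight $\epsilon$ from $x^{i1}$ to $x^{ij}$, or from $x^{ij}$ to $x^{i1}$, shows that
\[
z\pm\epsilon(x^{ij}-x^{i1})\in C.
\]
Since $z$ is $k$-extreme, $\sum_i(k_i-1)\le k$, which gives both bounds on the $k_i$.
\end{proof}

\begin{remark}
The shifting of weights in Lemma~\ref{lem:fewest} is the usual proof of Carath\'eodory's theorem, applied to sums as in \cite{Anderson2005}. Choosing the direction that does not raise the cost is how one passes to a basic solution in linear programming. The resulting count $\sum_ik_i\le m+n$ is the content of \cite[Corollary~4]{BT2016}, which is derived there from Theorem~\ref{thm:refined}. Retaining the independent differences, and not just their number, is what makes exposed points unnecessary: they already point in the directions that the definition of $k$-extremeness counts.
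\end{remark}

\section{Bounding the Duality Gap}\label{sec:gap}

We now turn to the main theorem.

\begin{theorem}[{\cite[Theorem~8]{BT2016}}]\label{thm:gap}
If $p<+\infty$ in problem \eqref{eq:primal}, then
\[
p-d\le\sum_{i=1}^n\rho^{k_i}(f_i)
\]
for some integers $1\le k_i\le m+1$ with $\sum_{i=1}^nk_i\le m+n$.
\end{theorem}

We use the separation theorem in its basic form \cite[Section~2.5.1]{BV2004}: if $K$ and $Q$ are disjoint nonempty convex subsets of $\RR^N$, then some $a\ne0$ satisfies $a^Tu\ge a^Tq$ for all $u\in K$ and $q\in Q$. Neither set has to be closed.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The maximum in \eqref{eq:bound} is over finitely many tuples, all with $k_i\le m+1$. So we may assume $B<+\infty$, and it suffices to show that $d\ge\gamma-B$ for every real $\gamma<p$.

\emph{Step 1: relax the constraints.} The compact sets
\[
D_\delta=\{x\mid g(x)\le b+\delta\one,\ f(x)\le\gamma\},\qquad\delta>0,
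\]
are nested, and their intersection is empty because $\gamma<p$. Hence we can fix $\delta>0$ with $D_\delta=\emptyset$.

\emph{Step 2: round the mixtures.} Form mixtures with $X_i=\dom f_i$ and $g_i(w)=A_iw$, and put
\[
K=\{(g(\mu),f(\mu))\mid\mu\text{ is a mixture}\},\qquad Q=\{q\in\RR^{m+1}\mid q\le(b+\delta\one,\gamma-B)\}.
\]
The set $K$ is convex, being the sum of the sets $\conv\{(g_i(w),f_i(w))\mid w\in X_i\}$. Suppose $(g(\mu),f(\mu))\in Q$ for some $\mu$. By Lemma~\ref{lem:fewest}, we may take $\sum_ik_i\le m+n$. By \eqref{eq:rho}, the point $x$ with $x^i=\sum_j\alpha_{ij}x^{ij}$ then satisfies
\[
g(x)=g(\mu)\le b+\delta\one,\qquad f(x)\le f(\mu)+\sum_{i=1}^n\rho^{k_i}(f_i)\le f(\mu)+B\le\gamma.
\]
This contradicts $D_\delta=\emptyset$, so $K$ and $Q$ are disjoint.

\emph{Step 3: separate.} Let $a=(y,\lambda)\ne0$ separate $K$ from $Q$ as above. Each coordinate of a point of $Q$ can be decreased without limit, so $y\ge0$ and $\lambda\ge0$. Every $x\in\dom f$ is a mixture with all $k_i=1$, and comparing $(g(x),f(x))\in K$ with the corner of $Q$ gives
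\[
\lambda f(x)+y^T(g(x)-b)\ge\lambda(\gamma-B)+\delta\,y^T\one\qquad\text{for all }x\in\dom f.
\]
If $\lambda=0$, then $y\ne0$, and a feasible $x\in\dom f$ yields $0\ge\delta\,y^T\one>0$. Therefore $\lambda>0$, and we may scale to $\lambda=1$. The inequality and \eqref{eq:dual} now give $d\ge\gamma-B$.
\end{proof}

\begin{remark}
Step~3 is the textbook proof of strong duality \cite[Section~5.3.2]{BV2004}, with the margin $\delta$ doing the work of Slater's condition. See \cite{LR2001} for this geometric view of duality gaps. Because compactness is applied to the original problem, before any convex hull is formed, we never need to know whether $K$ is closed or whether a convexified problem has a solution.
\end{remark}

\section{Extension to Nonlinear Constraints}\label{sec:nonlinear}

Keep the assumptions on the $f_i$, but let $g(x)=\sum_ig_i(x^i)$ in \eqref{eq:primal} and \eqref{eq:dual}, where each $g_i:\RR^{n_i}\to\RR^m$ has lower semi-continuous components. Averaging the points of a mixture may now violate the constraints. In the spirit of Bertsekas and Sandell \cite{BS1982}, we round instead to the cheapest point whose constraint values are no larger than the averaged ones. Define
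\begin{equation}\label{eq:tau}
\tau^k(f_i,g_i)=\sup\left(\inf\Bigl\{f_i(w)\Bigm|g_i(w)\le\sum_{j=1}^k\alpha_jg_i(w^j)\Bigr\}-\sum_{j=1}^k\alpha_jf_i(w^j)\right),
\end{equation}
where the supremum has the same range as in \eqref{eq:rho} and $\inf\emptyset=+\infty$. Taking every $w^j$ to be a minimizer of $f_i$, the same for all $j$, shows that $\tau^k(f_i,g_i)\ge0$.

\begin{theorem}\label{thm:nonlinear}
For these constraints, Theorem~\ref{thm:gap} holds with $\tau^{k_i}(f_i,g_i)$ in place of $\rho^{k_i}(f_i)$.
\end{theorem}

\begin{proof}
Define $B$ using $\tau$, and again assume $B<+\infty$. Step~1 needs only the lower semi-continuity of $g$, and Step~3 is unchanged. In Step~2, consider the infimum in \eqref{eq:tau} for the points $x^{ij}$ and weights $\alpha_{ij}$. It is finite since $B$ is, and it is attained since the constraint set is closed and $f_i$ has compact sublevel sets. Let $x^i$ attain it. Then $g(x)\le g(\mu)$ and $f(x)\le f(\mu)+B$, which gives the same contradiction.
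\end{proof}

\begin{remark}
Bi and Tang \cite[Section~6]{BT2016} outline this extension for a quantity $\rho^k(f_i,g_i)$ in which $w$ must obey the constraint in \eqref{eq:tau} for every $k$-point representation of $\sum_j\alpha_jw^j$. Hence $\tau^k(f_i,g_i)\le\rho^k(f_i,g_i)$, and their statement follows from Theorem~\ref{thm:nonlinear}.
\end{remark}

\section{Conclusion}

The simplification has three sources. The differences in a shortest representation are independent, so extremeness bounds their number directly. Weights can be shifted in either of two opposite directions, so the objective does not use up a dimension. Finally, a slight relaxation of the original constraints lets a single hyperplane produce the dual multiplier.

\end{document}
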